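\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\di}{\mathrm d}
\newcommand{\const}{\mathrm{const}}
\newcommand{\OT}{\operatorname{OT}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\title{Optimal transport-based objectives are not tame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected losses built from semialgebraic data are tame, and much of the convergence theory of nonsmooth learning rests on this fact. We show that it has no counterpart for optimal transport. For every rational $q\ge1$, every sufficiently regular series of semialgebraic functions over $\N^r$ is, up to a constant, exactly the Wasserstein loss $W_q^q$ of a linear generator with semialgebraic source and target. As a consequence, one fixed model produces every nonempty closed subset of a cube as its set of minimizers when a single weight is tuned. Sard's property fails, gradient flows can turn forever, and criticality is undecidable. For the Manhattan cost, first-order calculus itself breaks down, already for translations of a polyhedral measure. The population loss may admit no conservative field. It may also be affine while empirical and minibatch derivatives diverge at almost every parameter and their local minimizers become dense.
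\end{abstract}

\section{Introduction}

A generative model trained with a transport loss \cite{wgan} aims to minimize
\[
T(\theta)=W_q^q\bigl((f_\theta)_\#\mu,\nu\bigr).
\]
Algorithms only see the empirical loss $T_n$, computed from $n$ independent samples of each measure. If fresh samples are drawn at every step, they follow the minibatch loss $\bar T_n=\E T_n$ \cite{fatras}. Le \cite{le} proved that, for differentiable costs and models, subgradients of $T_n$ accumulate on those of $T$. The same paper exhibits a nonsmooth example with a spurious critical point at one kink of $T$, and closes with two questions. Can the limit of empirical subgradients be described by a generalized gradient such as a conservative field? Does minibatching restore stability?

Both have good answers when $T$ is an ordinary expectation. Conservative fields can be integrated, and the expectation of a semialgebraic loss under a semialgebraic density is \emph{tame}, that is, definable in an o-minimal structure \cite{cm,blp}. Tameness gives a chain rule, finitely many critical values and convergent bounded gradient trajectories \cite{kurdyka,ddkl,bp}. With semialgebraic data, every $T_n$ and every $\bar T_n$ is tame for the same reason. One could therefore hope that $T$ is tame too, and that spurious subgradients are confined to a negligible set of parameters. This paper disproves both statements.

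\paragraph{Contributions and organization of the paper.}
The main result, Theorem~\ref{th:series}, is an exact representation theorem. Transport losses with Euclidean cost can sum a semialgebraic function over the integers, although the integers appear nowhere in their data. This covers $W_2^2$ and the Wasserstein GAN loss $W_1$, within the differentiable setting of \cite{le}. Corollary~\ref{cor:wild} draws the consequences for optimization.

We then turn to $W_1$ with the Manhattan norm. Theorems~\ref{th:chain} and~\ref{th:sampling} show that, for general nonsmooth costs, the answer to both questions of \cite{le} is negative. The statements are gathered in Section~\ref{sec:main}. The Euclidean results are proved in Section~\ref{sec:series}, and the Manhattan results in Section~\ref{sec:divisors}.

\paragraph{Related works.}
\emph{Structure of transport values.} On a finite state space, the Wasserstein distance to an algebraic model is piecewise algebraic \cite{celik}. O-minimality has recently been used to study descent on sliced losses \cite{sliced}. Semi-discrete transport is \#P-hard \cite{taskesen}, and Toneian \cite{toneian} encodes general minimization problems as transport problems by placing their objective in the cost. In Theorem~\ref{th:series} the cost is a fixed power of the distance and all the data are tame, so the complexity is created by the marginal constraints. The pathologies in Corollary~\ref{cor:wild} are classical for general differentiable functions \cite{whitney,palis,absil}. What is new is that Wasserstein losses produce them.

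\emph{Limits of subdifferentials.} Gradient limits of definable, uniformly Lipschitz families are conservative \cite{schechtman}, and set-valued integrals are stable under perturbation of the measure \cite{le2}. Laws of large numbers for subdifferentials fail for general Lipschitz integrands \cite{tr1}, but hold for definable ones \cite{tr2}. Spurious empirical minima have been found near a population kink \cite{le} and near population saddles \cite{wdj}. In Theorem~\ref{th:sampling} the data are piecewise linear, the population loss has neither kinks nor critical points, and the failure occurs almost everywhere.

\emph{Rotations.} Transport costs built on the graphs of the identity and of an irrational rotation go back to Ambrosio and Pratelli \cite{ap}; see also \cite{bls}. We use a Lipschitz version and let the angle vary. The resulting resonances resemble those of circle maps \cite{arnold}, and the trapping of gradient flows resembles that of wiggly energies \cite{acj}.

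\paragraph{Notations and essential definitions.}
We write $\N=\{1,2,\dots\}$, $t_\pm=\max(\pm t,0)$, $|A|$ for Lebesgue measure, and $|t|_\TT$ for the distance from $t$ to $\Z$. The Euclidean and Manhattan norms are $\|\cdot\|$ and $\|\cdot\|_1$. Products and quotients of vectors are componentwise, and $[v]:=v_1\cdots v_r$ for $v\in\R^r$. Densities are identified with measures.

\emph{Measures.} A measure is \emph{semialgebraic} if it is a finite sum of measures $h_\#\varrho$, where the density $\varrho\ge0$ and the map $h$ are bounded and semialgebraic on a bounded subset of a Euclidean space. It is \emph{polyhedral} if the domains are cubes, the maps affine and the densities polynomial. Every coupling of two pushforward measures lifts to a coupling of the original measures, see \cite[Section 4]{le}. We use this without further mention.

\emph{Subdifferentials.} The Clarke subdifferential of a locally Lipschitz function $F$ is $\partial F$, and $\theta$ is \emph{critical} if $0\in\partial F(\theta)$. A \emph{conservative field} for $F$ is a locally bounded map $\mathcal D$, with closed graph and nonempty values, that satisfies the chain rule for $F$ at almost every time along each absolutely continuous curve. If one exists, $F$ is \emph{path differentiable}. In that case $\mathcal D=\partial F=\{\nabla F\}$ almost everywhere \cite{bp}.

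\section{Main results}\label{sec:main}

\subsection{Universality for Euclidean unit costs}

Fix a rational number $q\ge1$ and the unit cost $\|u-v\|^q$. A \emph{linear transport objective} is a function
\[
T(\theta)=W_q^q\bigl(A(\theta)_\#\mu,\nu\bigr),\qquad\theta\in\R^p,
\]
where $\mu,\nu$ are semialgebraic probability measures, the matrix $A(\theta)$ is affine in $\theta$, and the distance between the supports of $A(\theta)_\#\mu$ and $\nu$ is bounded away from zero. The last condition makes $\|A(\theta)x-y\|^q$ smooth on the supports, even for $q=1$. Thus \cite[Theorem 2.1]{le} applies to these objectives.

\begin{assumption}\label{ass:K}
The function $K:\R^p\times(0,\infty)^r\to\R$ is semialgebraic and of class $C^{p+r+2}$. Its partial derivatives of order $0,\dots,p+r+2$ are $O([v]^{-11})$ on $\Theta'\times[1/2,\infty)^r$, for every compact $\Theta'\subset\R^p$.
\end{assumption}

\begin{theorem}[Series are transport objectives]\label{th:series}
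Let $\Theta\subset\R^p$ be compact. Under Assumption~\ref{ass:K}, there is a linear transport objective $T$ such that
\[
T(\theta)=\const+\sum_{j\in\N^r}K(\theta,j)\qquad\text{for all }\theta\in\Theta.
\]
\end{theorem}

The proof occupies Sections~\ref{sec:potential}--\ref{sec:embedding}.

\subsection{Consequences for transport-based learning}

\begin{corollary}\label{cor:wild}
For each rational $q\ge1$, the following hold in the class of linear transport objectives.
\begin{enumerate}
\item \emph{(Arbitrary solution sets.)} For each $p$ there is a single objective $T(a,\theta)$ such that every nonempty closed $Z\subset[0,1]^p$ equals $\argmin_{[0,1]^p}T(a,\cdot)$ for some $a\in[0,1]$. There is also a single objective $T(a,\theta,s)$ such that, for the same $a$, the critical set of $T(a,\cdot,\cdot)$ in $[0,1]^p\times[-1,1]$ is $Z\times\{0\}$.
\item \emph{(No Sard property.)} Some objective is $C^1$ near a cube, and its critical values on that cube have positive Lebesgue measure.
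\item \emph{(No convergence of trajectories.)} Some objective on $\R^2$ has a nonempty open set of initial points whose gradient trajectories are bounded and accumulate on the whole unit circle.
\item \emph{(Undecidability.)} No algorithm decides whether $0$ is critical for an objective on $\R$, given a description of $\mu,\nu,A$ with algebraic coefficients.
\end{enumerate}
\end{corollary}

Take $p=1$ and $Z=\{0\}\cup\{1/n:n\in\N\}$ in item 1. The resulting loss is definable in no o-minimal structure. It also satisfies no Kurdyka--\L ojasiewicz inequality at $0$, since critical points with larger values accumulate there. The corollary is proved in Section~\ref{sec:applications}.

\subsection{Subgradients for a nonsmooth unit cost}

We now take the translation model $f_\theta(x)=x+\theta e$, with $e\in\R^d$, and the Manhattan cost:
\begin{equation}\label{eq:location}
T(\theta)=\min_{\gamma\in\Pi(\mu,\nu)}\int\|x+\theta e-y\|_1\,\di\gamma(x,y),\qquad\theta\in[0,1].
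\end{equation}
Here $\Pi(\mu,\nu)$ is the set of couplings.

\begin{theorem}[No conservative field]\label{th:chain}
Let $\Lambda,\delta>0$. There are polyhedral probability measures $\mu,\nu$ carried by finitely many segments, a vector $e$, and a compact set $Z\subset(0,1)$ with $|Z|\ge1-\delta$, such that \eqref{eq:location} satisfies
\[
T(\theta)=\theta+\const\quad\text{and}\quad[-\Lambda,\Lambda]\subset\partial T(\theta)\qquad\text{for all }\theta\in Z.
\]
In particular, for $\delta<1$, $T$ is not path differentiable and its critical values have positive measure.
\end{theorem}

This obstruction applies to every approximation scheme, whether empirical, minibatch, entropic or mollified. Indeed, let locally Lipschitz functions $F_n$ converge pointwise to $T$, let $|v|<\Lambda$, and let $I$ be an open interval meeting $Z$. On $I$, the function $T$ has chords of slope larger than $v$ and chords of slope smaller than $v$. So does $F_n$ for large $n$. Since $\partial F_n(I)$ is connected, the mean value theorem gives $v\in\partial F_n(I)$. The graphs of $\partial F_n$ therefore accumulate on all of $Z\times[-\Lambda,\Lambda]$.

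Assuming that the population loss is regular does not help.

\begin{theorem}[Divergence almost everywhere]\label{th:sampling}
Let $\Lambda>0$. There are polyhedral probability measures $\mu,\nu$ and a vector $e$ such that $T(\theta)=\theta+\const$ on $[0,1]$, and the following hold for $F_n=\bar T_n$ and, almost surely, for $F_n=T_n$.
\begin{enumerate}
\item For every measurable $A\subset[0,1]$ and each choice of sign,
\[
\liminf_{n\to\infty}\bigl|\{\theta\in A:\pm F_n'(\theta)>\Lambda\}\bigr|\ge|A|/400 .
\]
Along any subsequence, $\limsup F_n'\ge\Lambda$ and $\liminf F_n'\le-\Lambda$ almost everywhere.
\item Every open subinterval of $[0,1]$ contains a local minimizer of $F_n$ for all large $n$.
\item If $\dot\theta_n\in-\partial F_n(\theta_n)$ and $\theta_n(0)=\theta_0\in(0,1)$, then $\sup_{t\ge0}|\theta_n(t)-\theta_0|\to0$.
\end{enumerate}
\end{theorem}

Thus the population flow moves at unit speed, while the sampled flows freeze as the sample or batch size grows.

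\section{Representation of series by transport costs}\label{sec:series}

We build a transport problem in which mass can be shifted, at no cost, by a few steps along a lattice. The mesh of the lattice is one of the coordinates, so this rule is semialgebraic. The problem has a Kantorovich potential that is periodic along the lattice, and its values on one cell are prescribed by the cost of reaching an atom. Integrating this potential over a moving box produces the series.

\subsection{A periodic potential}\label{sec:potential}

After an affine change of parameter, $\Theta\subset[0,1]^p$. Replace $K(z,v)$ by $K(z,v-(2,\dots,2))$, and multiply it by piecewise polynomial cutoffs of class $C^{p+r+2}$ equal to one on $[0,1]^p\times[3,\infty)^r$. We may then assume that $K$ is defined on $\R^p\times\R^r$ and supported in $[-\frac12,\frac32]^p\times[\frac52,\infty)^r$. The series is unchanged on $[0,1]^p$. Put
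\[
k=(-1)^{p+r}\partial_{z_1}\cdots\partial_{z_p}\partial_{v_1}\cdots\partial_{v_r}K .
\]
This function is semialgebraic and $C^2$, and its derivatives of order $0,1,2$ are $O([v]^{-11})$. For $\theta\in[0,1]^p$, $K(\theta,j)$ is the integral of $k$ over $(\theta+[0,2]^p)\times\{v\ge j\}$. Summing over $j$ gives
\begin{equation}\label{eq:abel}
\sum_{j\in\N^r}K(\theta,j)=\int_{\theta+[0,2]^p}\int_{\R^r}k(z,v)\prod_i\lfloor v_i\rfloor\,\di v\,\di z .
\end{equation}

Let $N=p+2r$ and $\Omega=(-1,4)^p\times(0,1)^r\times\R^r\subset\R^N$, with points $x=(z,\varepsilon,u)$. The maps
\[
S_jx=(z,\varepsilon,u+\varepsilon j),\qquad j\in\Z^r,
\]
form a volume-preserving action of $\Z^r$. Each orbit meets the cell
\[
D=\{x\in\Omega:1\le u_i<1+\varepsilon_i\text{ for all }i\}
\]
exactly once. Fix a semialgebraic $C^2$ function $\chi$ with integral one and compact support in $(0,1)^r$. Fix also a smooth function $\zeta$ equal to one on $[-6,6]^r$ and supported in $(-7,7)^r$. For a small $\eta>0$, define on $\Omega$
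\begin{align*}
\Psi(x)&=\eta\,[\varepsilon]^{-5}\,k\Bigl(z,\frac u\varepsilon\Bigr)\chi\Bigl(\frac{u-\one}\varepsilon\Bigr),
&\phi(x)&=\zeta(u)\sum_{j\in\Z^r}\Psi(S_jx),\\
\xi_\theta(x)&=\eta\,[\varepsilon]^2\,1_{\theta+[0,2]^p}(z)\,1_{[0,1]^r}(u),
&w(x)&=\prod_i(3-|u_i|)_+ ,
\end{align*}
where $\one=(1,\dots,1)$. Since $\Psi$ vanishes outside $D$, we have $\phi=\Psi$ on $D$. Extend $\phi$ by zero to $\R^N$. Until the end of Section~\ref{sec:embedding}, implicit constants are independent of $\eta$, $x$ and $\theta\in[0,1]^p$.

\begin{lemma}\label{lem:potential}
The function $\phi$ is $C^2$ on $\R^N$. Its derivatives of order $0,1,2$ are $O(\eta[\varepsilon]^2)$ on $\Omega$ and vanish outside $\Omega$. Moreover,
\[
\int\phi\,\xi_\theta=\eta^2\sum_{j\in\N^r}K(\theta,j).
\]
\end{lemma}

\begin{proof}
The supports of the functions
\[
\Psi(S_jx)=\eta[\varepsilon]^{-5}k(z,u/\varepsilon+j)\,\chi\bigl((u-\one)/\varepsilon+j\bigr)
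\]
are disjoint and locally finite in $\Omega$. On such a support, $v=u/\varepsilon+j$ satisfies $v_i\ge5/2$ and $1/\varepsilon_i<v_i<1/\varepsilon_i+1$. Hence $\varepsilon_i\le2/3$, and $k$ and its derivatives are $O([\varepsilon]^{11})$. For bounded $u$, each differentiation in $x$ loses at most a factor $O([\varepsilon]^{-2})$. The bound follows from $11-5-4=2$. It handles the faces $\varepsilon_i=0$ of $\Omega$, and $\phi$ vanishes near the other faces. So the extension is $C^2$.

Fix $z,\varepsilon$ and put $b=\one/\varepsilon$. If $v-b\in(0,1)^r$, the integers $j_i$ with $0\le v_i-j_i\le b_i$ are $1,\dots,\lfloor v_i\rfloor$. The substitution $v=u/\varepsilon+j$ therefore gives
\[
\int_{[0,1]^r}\phi\,\di u=\eta[\varepsilon]^{-4}\int k(z,v)\chi(v-b)\prod_i\lfloor v_i\rfloor\,\di v .
\]
Multiply by $\eta[\varepsilon]^2$ and integrate in $\varepsilon$, using $\di\varepsilon=[\varepsilon]^2\di b$. The powers of $[\varepsilon]$ cancel, and $\int_{(1,\infty)^r}\chi(v-b)\,\di b=1$ on the support of $k$. Now integrate in $z$ and apply \eqref{eq:abel}.
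\end{proof}

\subsection{Displacement and routing of mass}

Let $R$ be a large integer depending only on $p,r$, to be fixed in Section~\ref{sec:embedding}. Put
\[
c(h)=(R^2+\|h\|^2)^{q/2}-R^q,\qquad B=[-7,7]^N .
\]
The next lemma is a form of the classical fact that $C^2$-small functions are Kantorovich potentials; compare \cite[Chapter 13]{villani}.

\begin{lemma}[Displacement]\label{lem:displacement}
For small $\eta$, there are a $C^1$ diffeomorphism $Y$ of $\R^N$ preserving $\Omega$ and $B$, and a continuous function $\psi\le-\phi$ on $B$, such that
\begin{equation}\label{eq:dual}
\phi(x)+\psi(y)\le c(x-y)\quad\text{on }B\times B,\qquad\text{with equality if }y=Y(x).
\end{equation}
The density $m=(w\circ Y)\det DY\ge0$ on $\Omega$ satisfies $Y_\#m=w$ and $|m-w|=O(\eta[\varepsilon]^2)$. It vanishes unless $|u_i|\le3+\varepsilon_i$ for all $i$.
\end{lemma}

\begin{proof}
The Hessian of $c$ is positive definite and $\nabla c(0)=0$. So $\nabla c$ has a smooth inverse near $0$, and we may set
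\[
Y(x)=x-(\nabla c)^{-1}(\nabla\phi(x)),\qquad\psi(y)=\min_{x\in B}\{c(x-y)-\phi(x)\}.
\]
By Lemma~\ref{lem:potential}, $Y-\mathrm{id}$ and its differential are $O(\eta[\varepsilon]^2)$ on $\Omega$, and $Y=\mathrm{id}$ outside $\Omega\cap B$. Hence $Y$ is a diffeomorphism preserving both sets. The claims on $m$ follow, because $w$ is a Lipschitz function of $u$.

For small $\eta$ and every $y\in B$, the function $c(\cdot-y)-\phi$ is convex on $B$. If $y=Y(x)$, its gradient vanishes at $x$. This proves \eqref{eq:dual}. Testing the minimum at $x=y$ gives $\psi\le-\phi$.
\end{proof}

Neither $\psi$ nor $m$ depends on $\theta$. We now show that lattice shifts can produce the density $m$ exactly, for every $\theta$. Let $J=\{-2,\dots,2\}^r$.

\begin{lemma}[Routing]\label{lem:routing}
For small $\eta$ and every $\theta\in[0,1]^p$, there are nonnegative densities $(\varrho_j)_{j\in J}$ and $\varrho_*$, with $\varrho_*=0$ outside $D$, such that
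\[
\varrho_*+\sum_{j\in J}\varrho_j=w+1_D,\qquad\xi_\theta+\sum_{j\in J}(S_j)_\#\varrho_j=m .
\]
In particular $\int\varrho_*=|D|+\int\xi_0$.
\end{lemma}

\begin{proof}
We work on each orbit separately. Call \emph{nodes} its points with $|u_i|\le3+\varepsilon_i$ for all $i$. There are at most $9^r/[\varepsilon]$ of them. The excess $\Delta=w+\xi_\theta-m$ vanishes at the other points and is $O(\eta[\varepsilon]^2)$. For small $\eta$ we thus have
\begin{equation}\label{eq:excess}
\sum_{\text{nodes}}|\Delta|\le[\varepsilon]/2 .
\end{equation}
A node is \emph{inner} if $|u_i|\le3-\varepsilon_i$ for all $i$, and \emph{outer} otherwise. At inner nodes $w\ge[\varepsilon]$. At outer nodes $\xi_\theta=0$.

Arrange the nodes in a tree, whose root is the node in $D$. The parent of an outer node is obtained by moving each coordinate with $|u_i|>3-\varepsilon_i$ by $2\varepsilon_i$ toward zero. The parent of an inner node other than the root is obtained by moving each coordinate outside $[1,1+\varepsilon_i)$ by $\varepsilon_i$ toward this interval. The root and all parents are inner, so outer nodes are leaves. Adjacent nodes differ by a shift in $J$.

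Let $g(x)$ be the sum of $\Delta$ over $x$ and its descendants. Each node starts with the amount $w+1_D$. A node $x$ other than the root sends $g(x)_+$ to its parent and receives $g(x)_-$ from it. The root sets aside $\varrho_*=1+g$, which is nonnegative by \eqref{eq:excess}.

No node gives away more than its initial amount. An outer node sends $\Delta_+\le w$, since $m\ge0$. An inner node gives away at most $1_D+2\sum|\Delta|\le1_D+w$. We may therefore let $\varrho_j(x)$ be the amount sent from $x$ to $S_jx$ for $j\ne0$, and $\varrho_0(x)\ge0$ the part of the initial amount left at $x$. These are Borel functions of $x$. The final amount at $x$ is
\[
w(x)-g(x)+\sum_{x'\text{ child of }x}g(x')=w(x)-\Delta(x)=m(x)-\xi_\theta(x).
\]
As the shifts preserve volume, this is the second identity. The last claim follows from $\int m=\int w$.
\end{proof}

\subsection{Realization in Euclidean space}\label{sec:embedding}

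\begin{proof}[Proof of Theorem~\ref{th:series}]
\emph{(1) The supports.} Let $L=5^r$ and enumerate $J$ as $(j(l))_{l\in\Z_L}$, where $\Z_L=\Z/L\Z$. We work in $(\R^N)^L\times\R^{L+1}\times\R$. Let $\iota_l$ be the inclusion of $\R^N$ as the $l$-th block. Denote the standard basis of $\R^{L+1}$ by $(e_l)_{l\in\Z_L}$ and $e_*$. For $x,y\in\{w>0\}$ and $i,l\in\Z_L$, define target points
\[
G_l(y)=(\iota_ly,e_l,0),\qquad G_*=(0,e_*,0),
\]
and source points
\begin{align*}
F_i(x)&=\Bigl((X_l)_l,\ -\tfrac12\sum_l\|X_l\|^2e_l-\tfrac12h(x)e_*,\ \bullet\Bigr),\qquad X_l=S_{j(l-i)}x,\\
H_i(x)&=\Bigl(\iota_ix,\ -\tfrac12\sum_{l\ne i}e_l-\tfrac12e_*,\ \sqrt{R^2-1-L/4}\Bigr).
\end{align*}
Here $h=(R^q+\Psi)^{2/q}-R^2$ on $D$ and $h=1$ elsewhere. The coordinate $\bullet$ is the positive number that makes $\|F_i(x)\|^2=R^2-1$. We first fix $R$ so that the last coordinate of every source point is at least one whenever $|h|\le1$. We then take $\eta$ small, so that $|h|\le1$ indeed holds. All these maps are bounded and semialgebraic, because $q$ is rational.

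Expanding squares gives
\begin{align*}
\|F_i(x)-G_l(y)\|^q-R^q&=c(S_{j(l-i)}x-y),\\
\|H_i(x)-G_i(y)\|^q-R^q&=c(x-y),\\
\|F_i(x)-G_*\|^q-R^q&=\Psi(x)\qquad\text{for }x\in D.
\end{align*}
Every other source--target pair is at squared distance at least $R^2+1$. Consider the following measures, which have the same mass $M_0$:
\begin{align*}
\alpha_\theta&=\frac1L\sum_i\bigl((F_i)_\#(w+1_D)+(H_i)_\#\xi_\theta\bigr),\\
\beta&=\frac1L\sum_l(G_l)_\#w+\Bigl(|D|+\int\xi_0\Bigr)\delta_{G_*}.
\end{align*}

\emph{(2) Dual potentials.} Assign the value $\phi(x)$ to $F_i(x)$ and $H_i(x)$, the value $\psi(y)$ to $G_l(y)$, and $0$ to $G_*$. We claim that these potentials are feasible for the cost $\|\cdot\|^q-R^q$. If $w(x)>0$ and $j\in J$, then $S_jx\in B$ and $\phi(S_jx)=\phi(x)$. So \eqref{eq:dual} covers the first two kinds of pairs. For the third kind there is equality, since $\phi=\Psi$ on $D$. For all other pairs, the cost is at least $(R^2+1)^{q/2}-R^q$ and the potentials sum to at most $O(\eta)$. The claim holds for small $\eta$.

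\emph{(3) An optimal plan.} For each $i$, with weight $1/L$, send
\begin{itemize}
\item the density $\varrho_{j(l)}(x)$ from $F_i(x)$ to $G_{i+l}(Y(S_{j(l)}x))$, for every $l$;
\item the density $\xi_\theta(x)$ from $H_i(x)$ to $G_i(Y(x))$;
\item the density $\varrho_*(x)$ from $F_i(x)$ to $G_*$.
\end{itemize}
By Lemma~\ref{lem:routing}, the first marginal is $\alpha_\theta$, each target piece receives $Y_\#m/L=w/L$, and the atom receives its prescribed mass. The dual constraint is an equality along this plan. The plan is therefore optimal, and its cost for $\|\cdot\|^q$ is
\[
R^qM_0+\int\phi\,(w+1_D)+\int\psi\,w+\int\phi\,\xi_\theta=\const+\eta^2\sum_{j\in\N^r}K(\theta,j).
\]

\emph{(4) The linear model.} The measure $\alpha_\theta$ is obtained from $\alpha_0$ by translating the piece $H_i$ by $V_i\theta:=(\iota_i(\theta,0,0),0,0)$. Append to each source point $P$ a vector $\ell\in\R^L$, equal to the $i$-th basis vector on $H_i$ and to zero on the pieces $F_i$. Let $\mu$ be the resulting lift of $\alpha_0/M_0$. With $\lambda=(M_0/\eta^2)^{1/q}$, put $A(\theta)(P,\ell)=\lambda(P+\sum_i\ell_iV_i\theta)$, and let $\nu$ be the dilation of $\beta/M_0$ by $\lambda$. This gives the stated identity. The last coordinate keeps the two supports at distance at least $\lambda$.
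\end{proof}

\subsection{Application to transport-based objectives}\label{sec:applications}

\begin{lemma}\label{lem:sum}
On a compact parameter set, a positive linear combination of linear transport objectives coincides with a linear transport objective.
\end{lemma}

\begin{proof}
Put the outputs in a common space and take the direct sum of the latent spaces. Place both measures of the $i$-th problem at height $iH$ in an extra coordinate, and mix the problems with the normalized weights. Their optimal potentials can be chosen bounded uniformly in the parameter. For large $H$ these potentials are jointly feasible, so the optimal costs add. A dilation restores the normalization.
\end{proof}

We use two classical theorems. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{davis} states that every recursively enumerable subset of $\N^n$ is a coordinate projection of $\{j\in\N^r:Q(j)=0\}$, for some integer polynomial $Q$. In particular, the existence of a zero of $Q$ in $\N^r$ is undecidable. The Marstrand--Mattila theorem \cite[Chapter 9]{mattila} states that a compact subset of $\R^p$ of Hausdorff dimension greater than one projects to a set of positive length on almost every line.

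\begin{proof}[Proof of Corollary~\ref{cor:wild}]
In each case we apply Theorem~\ref{th:series} on a compact neighborhood of the parameters of interest. The integer $M$ is taken large enough for Assumption~\ref{ass:K}.

\emph{Item 1.} Enumerate effectively the open balls $B_1,B_2,\dots$ of $\R^p$ with rational center and radius. Encode $S\subset\N$ by the point $a_S=2\sum_{n\in S}3^{-n}$ of the Cantor set. Let $U_n$ be the open $3^{-n}/2$-neighborhood of the Cantor intervals of generation $n$ whose last digit is $2$. Then $a_S\in U_n$ if and only if $n\in S$. Put $O=\bigcup_nU_n\times B_n$.

Consider the tuples $(j_1,j_2,j')\in\N\times\N\times\N^{p+1}$ for which the ball $\{y:\|j_1y-j'\|<j_2\}$ lies in some $U_n\times B_n$. They form a recursively enumerable set, and these balls cover $O\cap[0,1]^{p+1}$. Let $Q$ represent this set, and define
\[
E(y)=\sum_{j\in\N^r}[j]^{-M}\Bigl(j_2^2\bigl(1-Q(j)^2\bigr)-\|j_1y-j'\|^2\Bigr)_+^{p+r+5}.
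\]
A term is positive exactly when $Q(j)=0$ and $y$ lies in the corresponding ball. So, on $[0,1]^{p+1}$, $E\ge0$ is positive exactly on $O$. Given $Z$, take $S=\{n:B_n\cap Z=\emptyset\}$. The zero set of $E(a_S,\cdot)$ in $[0,1]^p$ is then $Z$, which proves the first claim. For the second, use $s^3+sE(a,\theta)$, where $s^3$ is written as a multiple of $\sum_js^3[j]^{-M}$. Its gradient in $(\theta,s)$ is $(s\nabla_\theta E,3s^2+E)$, which vanishes exactly when $s=E=0$.

\emph{Item 2.} Let $\sigma$ be a nondecreasing semialgebraic $C^5$ function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
\[
g(t)=\sum_{k,l\in\N}(kl)^{-M}\sigma\bigl(10k^2(kt-l)\bigr).
\]
This function is $C^1$, and $g'=0$ on the compact set
\[
\mathcal C=\{t\in[0,1]:|t-l/k|\ge1/(10k^3)\text{ for all }k,l\in\N\}.
\]
Only $l\le k$ matters here, so $|\mathcal C|\ge1-\sum_k1/(5k^2)>0$. Given $0\le t<t'\le1$, take $k=\lceil3/(t'-t)\rceil$. Some $l/k$ with $1\le l\le k$ lies in $[t+1/k,t'-1/k]$, and the corresponding term gives
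\[
g(t')-g(t)\ge k^{-2M}\ge\bigl((t'-t)/4\bigr)^{2M}.
\]
Thus $g^{-1}$ is H\"older with exponent $1/(2M)$. Consequently $g(\mathcal C)^p$ has dimension at least $p/(2M)$. For $p>2M$, the projection theorem gives $\lambda_1,\dots,\lambda_p>0$ such that $\sum_i\lambda_ig(\mathcal C)$ has positive measure. These numbers are critical values of $\sum_i\lambda_ig(\theta_i)$, and Lemma~\ref{lem:sum} concludes.

\emph{Item 3.} We adapt the spiral valley of \cite{palis,absil}. Normalizing a periodic spline that is $C^1$-close to $e^{2\pi is}$ gives a $1$-periodic $C^5$ curve $\Gamma=e^{i\gamma}$, semialgebraic on bounded intervals, with $\gamma'\ge1$. Let $\beta$ be the $C^5$ cardinal B-spline supported on $[0,7]$, whose integer translates sum to one. Write $\theta=(1+t)e^{i\varphi}$ and set
\[
K(\theta,v)=t^{21}\beta(1/t-v)\bigl(2+\langle\Gamma(1/t-v),e^{i\varphi}\rangle\bigr)\quad\text{for }t>0,
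\]
and $K=0$ otherwise. On the support, $v\le1/t\le v+7$ and the derivatives of order at most five are $O(t^{11})$. So Assumption~\ref{ass:K} holds. The sum $F$ is $C^2$, vanishes on the unit disc, and for $0<t\le1/8$ equals
\[
F=t^{21}(2+\cos\omega),\qquad\omega=\gamma(1/t)-\varphi .
\]
It has no critical point in this annulus, since $\partial_\varphi F=0$ forces $\sin\omega=0$ and then $\partial_tF>0$.

Start the gradient flow with $0<t<1/100$. As $F$ decreases, $t$ stays below $1/50$. By uniqueness of solutions it stays positive. Limit points are critical, so $t\to0$. Lift $\varphi$ continuously along the trajectory. Whenever $\sin\omega=-1$, the bound $\|\nabla\omega\|\ge t^{-2}$ gives
\[
\dot\omega=-\langle\nabla\omega,\nabla F\rangle\le t^{20}\|\nabla\omega\|\bigl(42-t\|\nabla\omega\|\bigr)<0 .
\]
Hence $\omega$ is bounded above. Since $\gamma(1/t)\to\infty$, we get $\varphi\to\infty$.

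\emph{Item 4.} For an integer polynomial $Q$, take $K(\theta,v)=\theta[v]^{-M}(1-Q(v)^2)_+^{r+4}$. Then $T'(0)=\sum_{Q(j)=0}[j]^{-M}$, which vanishes exactly when $Q$ has no zero in $\N^r$. The construction of $\mu,\nu,A$ is effective. Indeed, $M$ and bounds on the derivatives of $K$ can be computed from $Q$, and each smallness condition on $\eta$ is an explicit inequality in these bounds. With a rational $\eta$, and with rational coefficients for $\chi$ and the cutoffs of $K$, the mass $M_0$ is rational and all the coefficients are algebraic.
\end{proof}

\section{Small divisors for a nonsmooth unit cost}\label{sec:divisors}

\subsection{Preliminaries on Manhattan costs}

\begin{lemma}[Realization by translations]\label{lem:manhattan}
Let $\mathcal X$ and $\mathcal Y$ be finite disjoint unions of cubes. Suppose that, on each product of two cubes, $C(\theta,x,y)$ is a finite sum of terms $|\ell(x)+s\theta-\ell'(y)|$ with $\ell,\ell'$ affine and $s\in\R$. Let $\lambda>0$. There are a vector $e$ and maps $F,G$, affine on each cube, such that
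\[
\|F(x)+\theta e-G(y)\|_1=\theta+\lambda C(\theta,x,y)+\kappa(x)+\kappa'(y)\qquad\text{for }\theta\in[0,1],
\]
where $\kappa,\kappa'$ are constant on each cube.
\end{lemma}

\begin{proof}
Since $\theta=|\theta|$, the cost $\theta+\lambda C$ has the same form as $C$. Consider one of its terms, attached to cubes $\mathcal X_a,\mathcal Y_b$. In $\R^2$, put $e=\frac s2(1,-1)$. Let $F=\frac\ell2(1,-1)$ on $\mathcal X_a$ and $F=(H,H)$ elsewhere. Let $G=\frac{\ell'}2(1,-1)$ on $\mathcal Y_b$ and $G=-(H,H)$ elsewhere. For large $H$, the Manhattan distance equals
\[
|\ell(x)+s\theta-\ell'(y)|\,1_{\mathcal X_a\times\mathcal Y_b}(x,y)+2H\,1_{\{x\notin\mathcal X_a\}}+2H\,1_{\{y\notin\mathcal Y_b\}} .
\]
Concatenate these planes over all the terms.
\end{proof}

For population and empirical marginals alike, $\kappa$ and $\kappa'$ add a quantity independent of $\theta$ to the transport value. Both constructions use the following cost on the circle $\R/\Z$:
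\[
C_\theta(x,y)=\min\{|x-y|_\TT,\ |x+\theta-y|_\TT\}.
\]
Mass may stay in place or rotate by $\theta$ for free. We write $\OT_\theta$ for the associated transport value. If $\phi$ is $1$-Lipschitz on the circle and invariant under rotation by $\theta$, then $|\phi(x)-\phi(y)|\le C_\theta(x,y)$, so
\begin{equation}\label{eq:invariant}
\OT_\theta(\alpha,\beta)\ge\Bigl|\int\phi\,\di(\alpha-\beta)\Bigr| .
\end{equation}

For $x,y,\theta\in[0,1]$, the cost $C_\theta$ is the minimum of seven functions: $|x-y-k|$ for $k=-1,0,1$, and $|x+\theta-y-k|$ for $k=-1,0,1,2$. Index them as $C^l$, $l\in\Z_7$. The \emph{labelled circle} is $[0,1]\times\Z_7$, with cost $C^{l'-l}(\theta,x,y)$ between $(x,l)$ and $(y,l')$. Lemma~\ref{lem:manhattan} applies to this cost.

\begin{lemma}[Removing labels]\label{lem:labels}
If labels are uniform and independent of positions in both marginals, the labelled circle has the same transport value as $C_\theta$. This remains true in the presence of further pieces whose costs do not involve the labels.
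\end{lemma}

\begin{proof}
Forgetting the labels cannot increase the cost. Conversely, draw $(x,y)$ from an unlabelled plan and draw $l$ uniformly and independently. Put $l'=l+i(x,y)$, where $i(x,y)$ is the first index attaining the minimum, or $0$ if one of the points is not on the circle. Then $l'$ is also uniform and independent of $(x,y)$, and the cost is unchanged.
\end{proof}

\subsection{Failure of the chain rule}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
For $n\in\N\cup\{\infty\}$ put
\[
\Sigma_n(\theta)=\sum_{1\le k\le n}\frac1{k^2|k\theta|_\TT}.
\]
The function $\Sigma_\infty$ is lower semicontinuous. It is finite almost everywhere, because $\int_0^1\Sigma_\infty^{3/4}\le\sum_kk^{-3/2}\int_0^1|t|_\TT^{-3/4}\di t<\infty$. Choose $M\ge1$ such that the compact set $Z=\{\theta\in[0,1]:\Sigma_\infty(\theta)\le M\}$ has measure at least $1-\delta$. Its points are irrational. Set
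\[
b(x)=x^2-x+\frac16=\sum_{k\ge1}\frac{\cos2\pi kx}{\pi^2k^2}\quad(0\le x\le1),\qquad E(\theta)=\OT_\theta(1+b/M,\ 1).
\]

\emph{(1) An upper bound.} We claim that
\begin{equation}\label{eq:upper}
\Sigma_n(\theta)\le10M\quad\Longrightarrow\quad E(\theta)\le n^{-2}.
\end{equation}
Let $b_n$ be the $n$-th partial sum of $b$, and let
\[
\varrho(x)=\frac12+\frac1M\operatorname{Re}\sum_{1\le k\le n}\frac{e^{2\pi ikx}}{\pi^2k^2(1-e^{-2\pi ik\theta})}.
\]
Since $|1-e^{2\pi it}|\ge4|t|_\TT$, we have $|\varrho-\frac12|\le10/(4\pi^2)<\frac13$. As $b\ge-\frac1{12}$, this gives $0\le\varrho\le1+b/M$. Moreover $\varrho-\varrho(\cdot-\theta)=b_n/M$. Rotating the portion $\varrho$ of the source thus produces the density $1+(b-b_n)/M$ at no cost. The $W_1$ distance from this density to $1$ is bounded by the largest difference of their distribution functions, hence by $\sum_{k>n}k^{-3}\le n^{-2}$. Since $C_\theta$ is $1$-Lipschitz in $y$, \eqref{eq:upper} follows. Taking $n=\infty$ shows that $E=0$ on $Z$.

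\emph{(2) Peaks at rationals.} At $\theta=a/m$, apply \eqref{eq:invariant} with $\phi(x)=\cos(2\pi mx)/(2\pi m)$. This yields
\begin{equation}\label{eq:peak}
E(a/m)\ge c_0m^{-3},\qquad c_0=1/(4\pi^3M).
\end{equation}

\emph{(3) The peaks near $Z$ are narrow.} Let $\theta_0\in Z$. By Dirichlet's theorem, there are infinitely many reduced fractions with $|\theta_0-a/m|\le m^{-2}$. For $1\le k<m$ we have $|ka/m|_\TT\ge1/m$, hence $|k\theta_0|_\TT\le2|ka/m|_\TT$. Using periodicity in $k$ and the inequality $k+jm\ge(j+1)k$, we get
\[
\sum_{m\nmid k}\frac1{k^2|ka/m|_\TT}\le2M\sum_{j\ge0}\frac1{(j+1)^2}\le4M .
\]
Let $\theta_\pm=a/m\pm m^{-3}$, $n=\lfloor m^2/2\rfloor$ and $k\le n$. If $m\nmid k$, then $|k\theta_\pm|_\TT\ge\frac12|ka/m|_\TT$. If $k=jm$, then $k^2|k\theta_\pm|_\TT=j^3$. Thus $\Sigma_n(\theta_\pm)\le8M+2\le10M$, and \eqref{eq:upper} gives $E(\theta_\pm)=O(m^{-4})$.

By \eqref{eq:peak}, the chord of $E$ over $[\theta_-,a/m]$ has slope at least $c_0-o(1)$. The chord over $[a/m,\theta_+]$ has slope at most $-c_0+o(1)$. Both intervals shrink to $\theta_0$, so $[-c_0,c_0]\subset\partial E(\theta_0)$. Finally, Lemmas~\ref{lem:manhattan} and~\ref{lem:labels} with $\lambda=(\Lambda+1)/c_0$ realize $T=\theta+\lambda E+\const$ in the form \eqref{eq:location}.
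\end{proof}

\subsection{Divergence of empirical and minibatch derivatives}

Let $\mathcal X=\mathcal Y$ be the disjoint union of the labelled circle and the cube $[0,1]^5$. On both sides, each of the two parts carries its uniform distribution with weight $1/2$. Between two circle points we keep the previous cost. The other costs are
\[
\begin{array}{ll}
\|x-y\|_1&\text{from the cube to the cube,}\\
|y-1/4|&\text{from the cube to the circle,}\\
|x-3/4|&\text{from the circle to the cube.}
\end{array}
\]
By Lemma~\ref{lem:labels}, the population value is zero for every $\theta$. Let $E_n(\theta)$ be the empirical value. It is $1$-Lipschitz in $\theta$. Lemma~\ref{lem:manhattan} gives a translation model with
\begin{equation}\label{eq:model}
T=\theta+\const,\qquad T_n=\theta+\lambda E_n+\const_n,\qquad\lambda=400(\Lambda+1),
\end{equation}
where $\const_n$ is random but independent of $\theta$.

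Matching samples in the cube is costly, so a little mass tries to pass through the circle, from $1/4$ to $3/4$. Whether it succeeds depends on the arithmetic of $\theta$. To quantify this, let $B_N(t)$ be the least cost of transporting a mass $1-t$ between the empirical measures of two independent uniform $N$-samples of the cube. The function $B_N$ is convex, nonincreasing and $5$-Lipschitz on $[0,1]$, with $B_N(1)=0$. So is $b_N=\E B_N$. Let
\[
V(t,\theta)=\inf\Bigl\{\OT_\theta(1-\alpha,1-\beta)+\int|x-\tfrac34|\,\alpha(x)\,\di x+\int|y-\tfrac14|\,\beta(y)\,\di y\Bigr\},
\]
where $\alpha,\beta:[0,1]\to[0,1]$ have integral $t$. With $N=\lceil n/2\rceil$, put
\[
h_n(\theta)=\inf_{0\le t\le1}\{b_N(t)+V(t,\theta)\}.
\]

\begin{lemma}\label{lem:reduction}
For $G_n=\E E_n$ and, almost surely, for $G_n=E_n$,
\[
\sup_{[0,1]}|G_n-h_n/2|=O\bigl(\sqrt{(\log n)/n}\bigr).
\]
\end{lemma}

\begin{proof}
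In each empirical marginal, replace the circle part by the uniform measure of mass $1/2$. Replace the cube part by the first $N$ points of the infinite sample that fall in the cube, each with mass $1/(2N)$. Use the metric $\min(\|\cdot\|_1,1)$ within a piece and $1$ between pieces. The replacement moves each marginal by $O(n^{-1/2})$ in expected $W_1$ distance. Indeed, the number of points in each piece fluctuates by $O(\sqrt n)$, and empirical measures on a segment converge at rate $n^{-1/2}$. The cost is Lipschitz for this metric, uniformly in $\theta$. So the expected uniform change in the value is $O(n^{-1/2})$.

For the new marginals, remove the labels by Lemma~\ref{lem:labels}. A plan sends some mass $t/2$ from the cube to the circle, and the same mass from the circle to the cube. The crossing costs do not depend on the positions in the cube. Hence the value is exactly $\frac12\inf_t\{B_N(t)+V(t,\theta)\}$.

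Changing one sample point changes $B_N(t)$, or $E_n(\theta)$, by $O(1/n)$. By the bounded differences inequality \cite{mcdiarmid}, each deviates from its mean by more than $s$ with probability at most $2e^{-c_1ns^2}$, for a constant $c_1>0$. Take a union bound over a grid of mesh $1/n$ and use the Lipschitz bounds. This gives $\E\sup|B_N-b_N|=O(\sqrt{(\log n)/n})$, which proves the claim for $\E E_n$. With the Borel--Cantelli lemma, it also gives the same bound for $\sup|E_n-\E E_n|$ almost surely.
\end{proof}

\begin{lemma}[Parity of the denominator]\label{lem:parity}
Let $\theta=a/m$ in lowest terms. If $m$ is odd, then $V(t,\theta)\ge t/(2m)$. If $m$ is even and $t\le1/m$, then $V(t,\theta)\le t^2/2$.
\end{lemma}

\begin{proof}
For odd $m$, let $\phi(x)=\operatorname{dist}(x-\frac14,\frac1m\Z)$. Then $\phi(\frac14)=0$ and $\phi(\frac34)=1/(2m)$. By \eqref{eq:invariant}, the quantity minimized in $V$ is at least
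\[
\int\bigl(|x-\tfrac34|+\phi(x)\bigr)\alpha(x)\,\di x+\int\bigl(|y-\tfrac14|-\phi(y)\bigr)\beta(y)\,\di y\ge\frac t{2m}.
\]
For even $m$, the numerator is odd, so $(m/2)\theta\equiv1/2$ modulo one. Let $I$ be the open interval of length $t$ centered at $1/4$, and take $\beta=1_I$ and $\alpha=1_{I+1/2}$. The arcs $I+i\theta$, $0\le i\le m/2$, are disjoint. Rotate those with $i<m/2$ by $\theta$, and leave the rest of $1-\alpha$ in place. This carries $1-\alpha$ to $1-\beta$ at no cost. The two remaining integrals equal $t^2/4$ each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sampling}]
\emph{(1) The scale of the oscillations.} Let $\tau=\tau_n$ minimize $b_N(t)+t^2/2$ on $[0,1]$. Then $\tau^2/2\le b_N(0)\to0$. By convexity,
\begin{equation}\label{eq:tangent}
b_N(t)+\tau t\ge b_N(\tau)+\tau^2\qquad\text{for all }t\in[0,1].
\end{equation}
Taking $t=1$ gives $\tau\ge b_N(\tau)\ge b_N(1/2)$ for large $n$.

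Let $\rho=\frac12(4N)^{-1/5}$. A given source point in the cube has a target point within distance $\rho$ with probability at most $N(2\rho)^5=1/4$. When mass $1/2$ is transported, an expected mass of at least $1/4$ must therefore travel farther than $\rho$. So $\tau\ge b_N(1/2)\ge\rho/4$. In particular $\tau^2$ is at least of order $n^{-2/5}$, and the error in Lemma~\ref{lem:reduction} is $o(\tau^2)$.

\emph{(2) Values at Farey fractions.} Consider the reduced fractions $a/m\in[0,1]$ with $m\le Q:=1/(2\tau)$. Lemma~\ref{lem:parity} and \eqref{eq:tangent} give
\[
h_n(a/m)\ge b_N(\tau)+\tau^2\quad(m\text{ odd}),\qquad h_n(a/m)\le b_N(\tau)+\tau^2/2\quad(m\text{ even}).
\]
Let $G_n$ be as in Lemma~\ref{lem:reduction}. For large $n$, its value at each of these fractions with odd denominator exceeds its value at each one with even denominator by at least $\tau^2/5$.

\emph{(3) Counting.} Consecutive Farey fractions have coprime denominators. So both neighbors of a fraction with even denominator have odd denominators. By M\"obius inversion, a fixed interval $I$ contains $(\pi^{-2}+o(1))Q^2|I|$ fractions with even denominator, which is one third of all its Farey fractions. The function $G_n$ falls by at least $\tau^2/5$ on the gap to the left of each of them, and rises by at least as much on the gap to the right. Therefore
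\[
\liminf_n\int_I(G_n')_\pm\ge\frac{|I|}{20\pi^2}\ge\frac{|I|}{200}.
\]
Since $|G_n'|\le1$, it follows that $\liminf_n|\{\theta\in I:\pm G_n'(\theta)>1/400\}|\ge|I|/400$.

\emph{(4) Conclusion.} By \eqref{eq:model}, this is the inequality of item 1 for intervals. Approximation in measure by finite unions of intervals extends it to measurable sets. Apply it to the set where $\pm F_n'\le\Lambda$ for all $n\ge n_0$ in a given subsequence. This set must be null for every $n_0$, which completes item 1.

The function $F_n$ is $C^1$ outside a finite set. Indeed $T_n$ is piecewise affine, and $\bar T_n$ is tame as a parameterized integral of a semialgebraic function \cite{cm}. Fix $\theta_0\in(0,1)$ and a small $\delta>0$. For large $n$, item 1 provides $\theta_-\in(\theta_0-\delta,\theta_0)$ and $\theta_+\in(\theta_0,\theta_0+\delta)$, near which $F_n$ is $C^1$, with $F_n'(\theta_-)<0<F_n'(\theta_+)$. The minimum of $F_n$ on $[\theta_-,\theta_+]$ is interior, which proves item 2. No solution of $\dot\theta\in-\partial F_n(\theta)$ can leave this interval, which proves item 3.
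\end{proof}

\section{Conclusion}

Tameness passes from the data to empirical and minibatch transport losses, but not to their population limit. For Euclidean costs, the consistency theorem of \cite{le} holds for objectives that have arbitrary closed solution sets and satisfy neither Sard's property nor a Kurdyka--\L ojasiewicz inequality. For the Manhattan cost, conservative fields need not exist and minibatching does not restore consistency.

The constructions use measures carried by lower-dimensional sets in a space of large dimension, and they are not claimed to be generic. Theorems~\ref{th:chain} and~\ref{th:sampling} also rely on the corners of the Manhattan norm, and say nothing about the Euclidean $W_1$ loss. We do not know whether $W_2^2$ is tame along semialgebraic families of absolutely continuous measures.

\begin{thebibliography}{99}\small

\bibitem{acj} R.~Abeyaratne, C.~Chu, and R.~D. James, \emph{Kinetics of materials with wiggly energies}, Philos. Mag. A, 73 (1996), pp.~457--497.

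\bibitem{absil} P.-A. Absil, R.~Mahony, and B.~Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{ap} L.~Ambrosio and A.~Pratelli, \emph{Existence and stability results in the $L^1$ theory of optimal transportation}, in Lecture Notes in Math. 1813, Springer, 2003, pp.~123--160.

\bibitem{wgan} M.~Arjovsky, S.~Chintala, and L.~Bottou, \emph{Wasserstein generative adversarial networks}, in ICML, 2017, pp.~214--223.

\bibitem{arnold} V.~I. Arnold, \emph{Small denominators. I. Mapping the circle onto itself}, Izv. Akad. Nauk SSSR Ser. Mat., 25 (1961), pp.~21--86.

\bibitem{bls} M.~Beiglb\"ock, C.~L\'eonard, and W.~Schachermayer, \emph{On the duality theory for the Monge--Kantorovich transport problem}, arXiv:1010.5403.

\bibitem{blp} J.~Bolte, T.~Le, and E.~Pauwels, \emph{Subgradient sampling for nonsmooth nonconvex minimization}, SIAM J. Optim., 33 (2023); arXiv:2202.13744.

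\bibitem{bp} J.~Bolte and E.~Pauwels, \emph{Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning}, Math. Program., 188 (2021), pp.~19--51.

\bibitem{celik} T.~\"O. \c Celik, A.~Jamneshan, G.~Mont\'ufar, B.~Sturmfels, and L.~Venturello, \emph{Optimal transport to a variety}, arXiv:1909.11716.

\bibitem{cm} R.~Cluckers and D.~J. Miller, \emph{Stability under integration of sums of products of real globally subanalytic functions and their logarithms}, Duke Math. J., 156 (2011), pp.~311--348.

\bibitem{ddkl} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math., 20 (2020), pp.~119--154.

\bibitem{davis} M.~Davis, \emph{Hilbert's tenth problem is unsolvable}, Amer. Math. Monthly, 80 (1973), pp.~233--269.

\bibitem{fatras} K.~Fatras, Y.~Zine, S.~Majewski, R.~Flamary, R.~Gribonval, and N.~Courty, \emph{Minibatch optimal transport distances; analysis and applications}, arXiv:2101.01792.

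\bibitem{sliced} \emph{Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance}, arXiv:2612.14031.

\bibitem{kurdyka} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.

\bibitem{le} T.~Le, \emph{Convergence of empirical subgradients for optimal transport-based objectives}, arXiv:2605.28134.

\bibitem{le2} T.~Le, \emph{Graphical stability of set-valued integrals under measure perturbations}, arXiv:2607.19035.

\bibitem{mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{mcdiarmid} C.~McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, Cambridge University Press, 1989, pp.~148--188.

\bibitem{palis} J.~Palis and W.~de~Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.

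\bibitem{schechtman} S.~Schechtman, \emph{The gradient's limit of a definable family of functions admits a variational stratification}, arXiv:2402.08272.

\bibitem{taskesen} B.~Ta\c skesen, S.~Shafieezadeh-Abadeh, and D.~Kuhn, \emph{Semi-discrete optimal transport: hardness, regularization and numerical solution}, arXiv:2103.06263.

\bibitem{tr1} L.~Tian and J.~O. Royset, \emph{Failure of uniform laws of large numbers for subdifferentials and beyond}, arXiv:2511.16568.

\bibitem{tr2} L.~Tian and J.~O. Royset, \emph{Lipschitzian SLLNs for random functions}, arXiv:2607.20411.

\bibitem{toneian} D.~Toneian, \emph{Measurable universality and selection in optimal transport}, arXiv:2611.37551.

\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{wdj} P.~Wang, M.~D\'iaz, and L.~Jiang, \emph{Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization}, arXiv:2611.01384.

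\bibitem{whitney} H.~Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J., 1 (1935), pp.~514--517.

\end{thebibliography}
\end{document}
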